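# Single-token Tokenomics with Deferred Rewards: Tight Logarithmic Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiayias, Lazos and Penna observed that a proof-of-stake system with one token, a stable price and no buybacks can be forced into an explosion of rewards, and that a second token avoids this. We determine the size of this advantage. We let the service value in their model be random, and ask how large the discounted average of expected fees must be to sustain a given stake almost surely, in symmetric equilibrium and without slashing or lock-ups.

Measure fees in units of the per-round interest on that stake, and let $K$ bound them. With $n$ validators, two tokens need $n/(n-1)$. One token needs $\Theta(K)$ if the reward for each round is paid in that round, even when the policy knows everything the players know. We show that *deferring* rewards, together with a cap on rewarded stake, lowers the requirement to $1+\rho\ln K$, where $\rho<1$ depends only on the discount factor. The mechanism uses the same one-step lookahead as the two-token one. Our main lower bound shows that no policy whose payouts depend only on this information can go below $\rho\ln K$. A loss of $\Omega(\log K)$ remains if the price may move in a fixed band.

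We also treat the original deterministic model with proportional sharing and service values within a factor $K$ of each other. There the best such policy, with deferral allowed, loses a factor $\Theta(\log K)$ of the two-token stake. We determine this factor up to an additive $o(1)$.

## 1 Introduction

A proof-of-stake (PoS) blockchain needs validators to hold a large amount of capital in its token. Validators do so only if rewards cover the interest they forgo, and these rewards ultimately come from the fees of users. Fees fluctuate, while interest is due in every round. A monetary policy has to bridge the two.

Kiayias, Lazos and Penna [KLP25] ask for a policy with four properties:

1. **Viability.** Users and validators hold tokens in every round.
2. **Decentralization and skin-in-the-game.** The validators are equally and substantially invested.
3. **Stability.** The token that pays for the service keeps its price.
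4. **Feasibility.** The system never buys tokens back, and holdings do not grow exponentially.

Their mechanism, quantitative rewarding (QR), absorbs a drop in demand by raising rewards, so that validators stake the surplus tokens. With one token this can feed on itself, and they conclude that avoiding the explosion requires forecasts of distant shocks. With separate tokens for staking and for fees, knowing the next service value is enough.

Their analysis covers policies that pay for each round in that round, and it does not quantify the gap between the two designs. We ask how close a single token can come to two.

### 1.1 Main contributions

We fix a target $\sigma$ for the value of the total stake, and use the per-round interest on $\sigma$ as the unit of money. Fees never exceed $K$. The *margin* of a mechanism is the least $c$ for which it sustains the target, with all four properties, whenever the discounted average of expected future fees stays at least $c$. No single-token mechanism has margin below $1$. The two-token mechanism has margin $n/(n-1)$.

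We give the single-token designer one additional tool.

> **Deferred Rewarding (DR).** The reward for staking in a round is paid in installments over later rounds, in amounts that depend on the fees of those rounds.

Let $\delta$ be the discount factor, $\varepsilon=1-\delta$ and $\rho=\varepsilon/\ln(1/\delta)$. The optimal single-token margins at a stable price are as follows. The upper bounds use a cap on each validator's rewarded stake.

| What the policy knows | Rewards paid within $N$ rounds | Unrestricted deferral |
|---|---|---|
| All that the players know | between $\delta^NK$ and $\delta^NK+\varepsilon N$ | exactly $1$ |
| Service values, one step ahead | between $\delta^NK$ and $\delta^NK+\varepsilon N$ | between $\rho\ln K$ and $1+\rho\ln K$ |

- *Forecasts alone do not help.* The policies of [KLP25] have $N=1$. Their margin is at least $\delta K$, even with full knowledge of the players' forecasts (Theorem 1).
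- *Deferral gives an exponential improvement.* Dividing the fees of each round equally among the last $N$ rounds has margin at most $1+\rho\ln K$, for a suitable $N$ (Theorem 2). The stake is constant and the token supply is bounded.
- *The logarithm is unavoidable.* Every policy whose payouts depend only on the service values has margin at least $\rho\ln K$. Each additional round of lookahead lowers this bound by only $\varepsilon$ (Theorem 3). The linear and logarithmic lower bounds both survive, up to constants, if the price may move in a fixed band (Theorem 5).
- *Deferral and forecasts together replace the second token* (Theorem 4).

The second token therefore does two jobs. Its resale price pays today's validators out of future fees, which accounts for the gap between $K$ and $\log K$. The market also sets that price from its own forecasts, which accounts for the remaining $\log K$.

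The logarithm also appears without uncertainty and without a cap. In Section 4 we keep the deterministic model and proportional sharing of [KLP25], add only deferral, and compare the stake with the two-token stake round by round. For policies that read only service values, one step ahead, we find the optimal competitive ratio up to an additive $O(\sqrt{\log K/K})$ (Theorem 6).

**Related work.** The model, QR and the two-token mechanism are from [KLP25], which builds on Häfner [Häf23] and on Lagos and Wright [LW05]. Penna and Schneider [PS26] study how long a reserve can fund a security target when price and demand are random and exogenous. Their policy pays out of past savings, while ours promises future fees.

Several ingredients are known.

- Valuing stake by future fees goes back at least to Fanti, Kogan and Viswanath [FKV21]. Our Lemma 2 is a version of the natural debt limit [Aiy94].
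- Using an equity-like token to absorb the shocks to a stable one is the idea of seigniorage shares [Sam14]. D'Avernas, Maurin and Vandeweyer [AMV22] study the limits of such pegs.
- Sharing income over a window of past contributions is the pay-per-last-$N$-shares rule of mining pools [Ros11], also used in FruitChains [PS17]. The dilution in Theorem 4 resembles the geometric method of [Ros11].
- Capping rewarded stake follows [BKKS20].
- Our hard distribution is in the spirit of one-way trading [EFKT01], and we induce it by a signal as in [KG11].

To our knowledge, the effect of deferral on the single-token problem has not been studied, and the bounds are new.

## 2 Model description and notation

We follow [KLP25], with two extensions: the service value may be random, and rewards may be deferred. We absorb their decentralization factor into the service value. We omit their constant operating cost, which does not affect best responses.

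> **Notation**
>
> - $m\ge2$ users and $n\ge2$ validators; $\kappa=(n-1)/n$.
> - $\delta\in(0,1)$, $r=1/\delta-1$, $\varepsilon=1-\delta$, and $\rho=\varepsilon/\ln(1/\delta)<1$. Note that $\delta/\varepsilon=1/r$.
> - $\mathcal H_t$ = public information in round $t$; $\mathbb E_t$ = expectation given $\mathcal H_t$.
> - $S_t>0$ = service value in round $t$.
> - $F_t=\delta\frac{m-1}{m}S_{t+1}$ = *fees*. At a stable price, this is what users spend on tokens in round $t$ (Lemma 1).
> - $\Phi_t=\varepsilon\,\mathbb E_{t-1}\sum_{k\ge0}\delta^kF_{t+k}$ = *forecast*.
> - $P_t$ = token price; $U_t$ = tokens paid by the users.
> - $X_t$ = total stake and $Z_t$ = total holdings at the start of round $t$.
> - $y_{t,s}\ge0$ = installment paid in round $s\ge t$ for staking in round $t$.
> - $Y_s=\sum_{t\le s}y_{t,s}$ = tokens paid out in round $s$.
> - $\Pi_t=\sum_{s\ge t}\delta^{s-t}y_{t,s}$ = discounted reward for round $t$.

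An *environment* consists of the service values and the filtration $(\mathcal H_t)$.

**Assumption 1 (service value).** The service values are bounded, and $S_{t+1}$, hence $F_t$, is $\mathcal H_t$-measurable.

In round $0$ the players buy their first tokens from the system. Each round $t\ge1$ has two subrounds.

**Subround I (pay & stake).** User $i$ pays $u_i$ of her tokens, which are burnt, and obtains service worth $S_tu_i/U_t$ (nothing if $u_i=0$). Validator $j$ stakes its holding $x_j$. The system mints and pays the installments that are due.

**Subround II (buy or sell).** Players trade at price $P_t$ and choose nonnegative holdings for round $t+1$.

A *policy* specifies $\mathcal H_s$-measurable installments $y_{t,s}$ and a sharing rule. The rule gives each validator a nonnegative fraction of every $y_{t,s}$, determined by the stakes in round $t$ and by $\mathcal H_{t-1}$. Our mechanisms use one of two rules:

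$$\text{proportional: }\ x_j/X_t,\qquad\qquad\text{capped: }\ \min\{x_j/\sigma,\ 1/n\}.$$

Stake is never locked or slashed, and pending installments cannot be traded. A policy has *window* $N\ge1$ if $y_{t,s}=0$ for $s\ge t+N$.

Each player maximizes the expected discounted sum of service received and net proceeds from trading, taking prices and the other strategies as given. Strategies are adapted and integrable. A series that does not converge is evaluated by its limit superior.

**Definition 1 (good equilibrium).** A symmetric equilibrium is *good* if, almost surely:

1. all holdings are positive, and each validator receives $1/n$ of each installment;
2. the price is stable, $P_t=1$;
3. there is no buyback, $Z_{t+1}\ge Z_t-U_t+Y_t$;
4. $\sum_t\delta^t\,\mathbb E Z_t<\infty$.

The sharing rules of [KLP25] distribute a constant fraction of the reward at symmetric profiles. Absorbing it into $y$ gives condition 1. Condition 4 holds whenever holdings grow subexponentially, and in our mechanisms they are bounded.

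We normalize the target to $\sigma=1/r$, so that its interest is $1$ per round, and we fix $K>1$.

**Definition 2 (margin).** Let $\mathcal E(K,c)$ be the class of environments with $F_t\le K$ and $\Phi_t\ge c$ almost surely, for all $t$. A policy *secures* an environment if it has a good equilibrium with $P_{t-1}X_t\ge\sigma$ for all $t\ge1$, almost surely. A *mechanism* assigns a policy to each environment. Its *margin* is the infimum of the $c$ for which it secures every environment in $\mathcal E(K,c)$.

A general mechanism may thus use everything that the players know.

**Definition 3 (service-driven mechanism).** A mechanism is *service-driven* if each $y_{t,s}$ is a fixed function of $F_0,\dots,F_s$. It has *extra lookahead* $\ell$ if it may use $F_0,\dots,F_{s+\ell}$. In that case we consider only environments in which $F_{s+\ell}$ is $\mathcal H_s$-measurable.

The case $\ell=0$ is exactly the information used by the two-token mechanism.

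**Remark 1 (the two-token benchmark).** The mechanism of [KLP25, Section 4.3] fixes the supply of the staking token. In round $t$ it pays $F_t$ stable tokens to the holders, proportionally. Let $W_t$ be the value of that supply in the market of round $t-1$. With expectations added, the price equation of [KLP25] reads $W_t=\delta\,\mathbb E_{t-1}[W_{t+1}+\kappa F_t]$. Its unique bounded solution is

$$W_t=\kappa\Phi_t/r .$$

At these prices, holding a fraction $a$ of the supply in round $t$ nets a validator $\big(\frac a{a+\kappa}-\kappa a\big)\mathbb E_{t-1}F_t$. This is maximized at $a=1/n$, as equilibrium requires. The stake is therefore worth at least $\sigma$ exactly when $\Phi_t\ge1/\kappa$, and the margin is $n/(n-1)$.

## 3 Single token mechanisms

### 3.1 Analysis of equilibria

The next two lemmas are proved in Appendix A.1.

**Lemma 1.** *In every good equilibrium, users spend all their tokens and $U_t=F_{t-1}$. Moreover, for all $t\ge1$,*

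$$rX_t\le\mathbb E_{t-1}\Pi_t,\tag{1}$$

$$X_{t+1}\ge X_t+Y_t-F_t.\tag{2}$$

*Under proportional sharing, $X_t=\frac\kappa r\,\mathbb E_{t-1}\Pi_t$.*

*Conversely, suppose that $(Y_t)$ and $(X_t)$ are bounded, $X_t>0$, and (2) holds. Then there is a good equilibrium with total stake $X_t$ in each of two cases:*

- *sharing is proportional and $X_t=\frac\kappa r\,\mathbb E_{t-1}\Pi_t$;*
- *sharing is capped, $X_t=\sigma$ and $\mathbb E_{t-1}\Pi_t\ge1$.*

Let $C_t=\mathbb E_{t-1}\sum_{i<t}\sum_{u\ge t}\delta^{u-t+1}y_{i,u}$ be the value of the installments pending after round $t-1$.

**Lemma 2 (solvency).** *In every good equilibrium, $X_t+C_t\le\Phi_t/r$.*

In particular $X_t\le K/r$. Constant fees below $1$ cannot be secured, so every margin is at least $1$.

### 3.2 The implications of a short window

**Theorem 1.** *Every mechanism with window $N$ has margin at least $\delta^NK$.*

*Proof.* Cut the rounds $1,2,\dots$ into blocks of $N+1$. In the last round of each block, a coin with heads probability $q<1$ is tossed. No other information arrives. Fees equal $b=1/(2N+2)$ before the first heads, and $K$ from that round on. A toss always occurs among rounds $t,\dots,t+N$, so $\Phi_t\ge q\delta^NK$.

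Suppose a policy secures this environment, and let $t$ be the first round of a block. Nothing is learned in rounds $t,\dots,t+N-1$, so $\Pi_t$ is $\mathcal H_{t-1}$-measurable. By (1), $\Pi_t\ge1$. Hence at least one token is paid out in every block.

With positive probability the first $J$ tosses are tails. Each of these blocks then has fees $1/2$, and (2) gives a stake of at least $J/2$. This contradicts Lemma 2 for $J>2K/r$. Let $q\to1$. ∎

### 3.3 A policy that implements deferred rewarding

The mechanism $\mathrm{DR}_N$ is as follows.

1. In round $s$, the system divides $F_s$ tokens equally among the last $\min\{N,s\}$ rounds, including round $s$.
2. The part assigned to round $t$ is shared by the capped rule, according to the stakes in round $t$.
3. In the suggested equilibrium, each validator keeps $\sigma/n$ tokens staked and sells all its rewards. The users buy exactly these tokens.

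**Theorem 2.** *$\mathrm{DR}_N$ is service-driven, has window $N$, and has margin at most $\varepsilon N+\delta^NK$. For the least $N$ with $\delta^NK\le1$, its margin is at most $1+\rho\ln K$. In the equilibrium above, total holdings are at most $\sigma+K$, and the system does not trade after round $0$.*

*Proof.* Take $X_t=\sigma$. Since $Y_t=F_t$, condition (2) holds with equality. If $\Phi_t\ge\varepsilon N+\delta^NK$, then

$$\mathbb E_{t-1}\Pi_t\ \ge\ \frac1N\,\mathbb E_{t-1}\sum_{k<N}\delta^kF_{t+k}\ \ge\ \frac{\Phi_t-\delta^NK}{\varepsilon N}\ \ge\ 1 ,$$

and Lemma 1 applies.

For the stated $N$, put $\omega=\delta^NK\in(\delta,1]$. Then $\varepsilon N+\delta^NK=\rho\ln K+(\omega-\rho\ln\omega)$. The bracket is convex in $\omega$ and equals $1$ at both $\omega=\delta$ and $\omega=1$, so it is at most $1$. ∎

Unlike QR, this mechanism mints nothing beyond what users are about to buy. A drop in fees lowers the value of pending installments, just as it would lower the price of a staking token.

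### 3.4 The main lower bound

A designer could weight the rounds unequally, react to the history of fees, mint in advance, or let the stake vary. None of this improves the margin by more than $1$.

**Theorem 3.** *Every service-driven mechanism with extra lookahead $\ell\ge0$ has margin at least $\rho\ln K-\varepsilon\ell$, whatever its window and sharing rule.*

In the proof, fees are low until a boom that lasts forever. The mechanism must divide the value of the boom among earlier rounds, without knowing when the validators of each round expected it. All the environments we use have the same distribution of service values, so knowing that distribution does not help.

*Proof.* Put $K'=\delta^\ell K$ and $c=\rho\ln K'=\rho\ln K-\varepsilon\ell$. We may assume $K'>1$. Note that $c\le K'/e<3K'/8$. Suppose, for a contradiction, that the mechanism secures all of $\mathcal E(K,c)$.

Let $\Pr[\tau=s]=2^{-s}$ for $s\ge1$, and let the players learn in round $s$ whether $\tau=s$. Fees are $b=\delta/(4K')$ before round $\tau+\ell$ and $K$ from then on. For every $u$,

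$$\Phi_u\ \ge\ K'\,\mathbb E_{u-1}\big[\delta^{\max\{\tau-u,0\}}\big].\tag{3}$$

Because the mechanism is service-driven, its installments are functions of $\tau$. Before round $\tau$ they equal the installments $y^\circ_{t,u}$ that it pays on the constant sequence $b$. For $t\le s$, define

$$A(t,s)=\sum_{u\ge s}\delta^{u-s}y_{t,u}\quad\text{evaluated at }\tau=s.$$

*Step 1: what the mechanism can afford.* With no further information, (3) gives $\Phi_u\ge K'/2$, so this environment is secured. Summing (2) on the event $\tau>T$ and using Lemma 2,

$$\sum_{u\le T}\sum_{t\le u}y^\circ_{t,u}\ \le\ bT+K/r .\tag{4}$$

On the event $\tau=s$, the future after round $s$ is certain. By (2), Lemma 2 and $X_s\ge\sigma=\delta/\varepsilon$,

$$\sum_{t\le s}A(t,s)=Y_s+C_{s+1}\le F_s+\frac{\Phi_{s+1}}r-X_s\le\frac{K'+b-\delta}{\varepsilon}\le\frac{K'-\delta/2}{\varepsilon}.\tag{5}$$

*Step 2: a hard belief.* Let $\alpha_k=\varepsilon\delta^{-k}/K'$, and let $M$ be the least integer with $\sum_{k=0}^M\alpha_k\ge1$. This sum equals $(\delta^{-M}-\delta)/K'$. Hence $\delta^{-M}>K'$, that is, $\varepsilon M>c$. Define a distribution $p$ on $\{0,\dots,M\}$ by $p_k=\alpha_k$ for $k<M$, with the remaining mass $p_M\in(0,\alpha_M]$ at $M$.

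Fix $t\ge1$, and add a public signal in round $t-1$. If $\tau=t+k$ with $0\le k\le M$, the signal appears with probability $2^{k-M-2}p_k\le1/4$. Otherwise it does not appear. By Bayes' rule, $\tau-t$ has distribution $p$ given the signal.

We check that the new environment lies in $\mathcal E(K,c)$, using (3).

- If $\tau<u$, then $\Phi_u\ge K'$.
- If $\tau\ge u$ and no signal has appeared by round $u-1$, then $\tau=u$ with conditional probability at least $\frac34\cdot2^{-u}/2^{-u+1}=\frac38$. So $\Phi_u\ge3K'/8$.
- Given the signal, $\Phi_t\ge K'\sum_{k<M}\alpha_k\delta^k=\varepsilon M>c$.
- Given the signal and $\tau\ge t+i$, the variable $\tau-t-i$ is at most $M-i$. It takes each value $k<M-i$ with probability at least $\alpha_{k+i}\ge p_k$. It is therefore stochastically dominated by $p$, and $\Phi_{t+i}\ge\varepsilon M$ as well.

*Step 3: what the validators require.* The new environment is secured, so (1) holds on the event that the signal appears. Put $\pi_t=\sum_{u=t}^{t+M}y^\circ_{t,u}$. When $\tau=t+k$, we have $\Pi_t\le\pi_t+\delta^kA(t,t+k)$. Since $p_k\delta^k\le\varepsilon/K'$,

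$$1\ \le\ \pi_t+\frac{\varepsilon}{K'}\sum_{k=0}^MA(t,t+k).$$

The numbers $\pi_t$ and $A(t,s)$ are the same in all these environments. Summing over $t\le T$ and applying (4) and (5),

$$T\ \le\ (T+M)\Big(b+1-\frac{\delta}{2K'}\Big)+\frac Kr=(T+M)\Big(1-\frac\delta{4K'}\Big)+\frac Kr .$$

This is false for large $T$. ∎

### 3.5 Deferred rewarding with forecasts

If the policy also knows $\Phi_t$, the logarithm disappears.

**Theorem 4.** *There is a mechanism with unbounded window that uses only the fees and the current forecasts and keeps the stake constant. It has margin $1$ with capped sharing, and margin at most $n/(n-1)$ with proportional sharing.*

*Proof.* Let $z=1$ for capped sharing and $z=1/\kappa$ for proportional sharing, and assume $\Phi_t\ge z$ for all $t$. Round $t$ receives a fraction $d_t$ of all future fees, diluting the earlier rounds:

$$d_t=\frac{\varepsilon z}{\Phi_t-\delta z}\in(0,1],\qquad a_{t,s}=d_t\prod_{i=t+1}^s(1-d_i),\qquad y_{t,s}=a_{t,s}F_s .$$

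Then $\sum_{t\le s}a_{t,s}=1-\prod_{i\le s}(1-d_i)\le1$. So $Y_s\le F_s$, and (2) holds for a constant stake.

Let $G_t=(\Phi_t-z)/r$. From $\Phi_t=\mathbb E_{t-1}[\varepsilon F_t+\delta\Phi_{t+1}]$ we get

$$\mathbb E_{t-1}[F_t+G_{t+1}]=z/d_t,\qquad G_t=\delta(1-d_t)\,z/d_t .$$

These identities give

$$z=\mathbb E_{t-1}[y_{t,t}+a_{t,t}G_{t+1}],\qquad a_{t,s}G_{s+1}=\delta\,\mathbb E_s[y_{t,s+1}+a_{t,s+1}G_{s+2}] .$$

Since $G$ is bounded, iterating yields $\mathbb E_{t-1}\Pi_t=z$. Lemma 1 now applies with $X_t=\sigma$. ∎

### 3.6 Prices in a band

The lower bounds do not depend on the price being exactly constant.

**Theorem 5.** *Fix $\beta\ge1$, and relax condition 2 of Definition 1 to $1\le P_t\le\beta$, for any adapted prices. Then:*

1. *Every mechanism with window $N$ has margin at least $\delta^NK/(2\beta)$.*
2. *Every service-driven mechanism without extra lookahead has margin at least $\gamma\ln K$, where $\gamma>0$ depends only on $\delta$ and $\beta$.*

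The proof is in Appendix A.2. Together with Theorem 2, it shows that the optimal service-driven margin is $\Theta(\log K)$ for every fixed band.

## 4 The deterministic model with proportional sharing

We now return to the setting of [KLP25], keeping only the option to defer rewards. The players know the whole sequence of service values, sharing is proportional, and the price is stable. There is no target. We choose units so that $F_t\in[1,K]$, and put $\Delta=K-1>0$.

**Definition 4 (competitive ratio).** A service-driven mechanism, without extra lookahead, has *ratio* $c$ if on every sequence it has a good equilibrium with $X_t\ge W_t/c$ for all $t$. Here $W_t$ is the two-token stake of Remark 1.

By Lemma 1, this condition is the same as $\Pi_t\ge\Phi_t/c$. Define

$$c^*=1+\max_{N\ge0}\ \frac{\varepsilon N+\delta\kappa}{1+\delta^{-N}/\Delta},\tag{6}$$

where $N$ ranges over the integers.

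**Theorem 6.** *In this setting, among service-driven mechanisms without extra lookahead:*

1. *There is one with ratio $c^*$, a finite window and bounded holdings.*
2. *Every ratio is at least $c^*-\sqrt{2c^*/\Delta}-c^*/\Delta$.*
3. *With window $N$, every ratio is at least $1+\delta^N\Delta$.*

*Moreover, $c^*\le2+\ln K$, and $c^*=\rho\ln K-\rho\ln\ln K+O(1)$ for fixed $\delta$ as $K\to\infty$. As $\delta\to1$, the value $c^*$ tends to $1+\mathrm W\big((K-1)e^{-1/n}\big)$, where $\mathrm W$ is the Lambert function.*

For example, take $K=100$, short rounds and many validators. Deferral lowers the ratio from about $100$ to about $4.4$.

*Proof of part 1.* Write $c=c^*$, and let $N$ attain the maximum in (6). The function

$$f(j)=\varepsilon j+\delta\kappa-(c-1)(1+\delta^{-j}/\Delta)$$

is nonpositive on the integers $j\ge0$ and vanishes at $N$. Its increments are $f(j+1)-f(j)=\varepsilon\big(1-(c-1)\delta^{-j-1}/\Delta\big)$.

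If $N=0$, then $c-1<\delta\Delta$ and so $f(1)>0$, which is impossible. Hence $N\ge1$, and comparing $f(N)$ with $f(N\pm1)$ gives $\delta^{N+1}\Delta\le c-1\le\delta^N\Delta$. Together with $f(N)=0$, this shows

$$\psi:=1-\frac{c-1}{\delta^N\Delta}\in[0,\varepsilon],\qquad c=\varepsilon N+\psi+\delta\kappa .\tag{7}$$

Let $\theta_k=\varepsilon/c$ for $k<N$, let $\theta_N=\psi/c$, and let $\theta_k=0$ for $k>N$. The mechanism pays one token at once and defers a share of the excess fees:

$$y_{t,t+k}=\mathbf 1[k=0]+\theta_k(F_{t+k}-1).$$

Thus $\Pi_t=1+\sum_k\theta_k\delta^k(F_{t+k}-1)$, and we set $X_t=\kappa\Pi_t/r$.

The weights $\theta_k\delta^k$ are nonincreasing, so $\Pi_t-\Pi_{t+1}\le\theta_0(F_t-1)$. By (7),

$$X_t-X_{t+1}+Y_t\ \le\ 1+(F_t-1)\,\frac{\delta\kappa+\varepsilon N+\psi}{c}=F_t .$$

This is (2), so Lemma 1 gives a good equilibrium. Finally,

$$c\Pi_t-\Phi_t=c-1-\sum_{k\ge N}\delta^k(\varepsilon-c\theta_k)(F_{t+k}-1)\ \ge\ c-1-\delta^N\Delta(1-\psi)=0 .\qquad∎$$

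The remaining claims are proved in Appendix A.3.

**Corollary 1.** *If the service values are known only to be positive and bounded, as in [KLP25], then no service-driven mechanism with proportional sharing and a stable price guarantees a constant fraction of the two-token stake in every round.*

This follows by rescaling and letting $K\to\infty$ in part 2.

**Remark 2 (policies that react to the stake).** A policy that pays the yield $r$ on every staked token is not service-driven. In a deterministic environment it leaves validators indifferent among all stake levels, and $X_t=\Phi_t/r$ is one of its equilibria. So Theorem 6 needs its restriction on information. Under uncertainty such a policy has window $1$, and Theorem 1 applies to it.

## 5 Conclusions and research directions

A single token can do exponentially better than the policies of [KLP25], using only the information that their two-token mechanism uses. With that information it still falls short of two tokens by a logarithmic factor.

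The improvement requires long delays. By Theorem 1, margin $c$ needs a window of at least $\ln(K/c)/\ln(1/\delta)$ rounds. At five percent annual interest and $K/c=10$, this is about 47 years. For practical purposes, our results therefore support the case for two tokens.

Three questions remain open.

- Theorems 2 and 3 leave an additive gap of $1$.
- Our guarantees hold almost surely, and the lower bounds under uncertainty use rare events. Tolerating a small probability of failure may change the margins.
- Like [KLP25], we fix the set of validators and prove that good equilibria exist. Free entry, which matters for the capped rule, and uniqueness of the price are not addressed.

## A Postponed Proofs

### A.1 Proofs of Section 3.1

**Proof of Lemma 1.** No buyback implies $Y_t\le Z_{t+1}$. Hence all the series below converge absolutely in a good equilibrium.

*Validators' part.* Consider a validator with holdings $x_t$ and resulting fractions $\varphi_t$. At price $1$, its discounted payoff through round $T$ is

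$$\sum_{t=1}^T\delta^t\Big(\sum_{i\le t}\varphi_iy_{i,t}-rx_t\Big)-\delta^Tx_{T+1}.$$

Its utility is therefore at most $\sum_t\delta^t\,\mathbb E[\varphi_t\,\mathbb E_{t-1}\Pi_t-rx_t]$, with equality when $\sum_t\delta^t\,\mathbb Ex_t<\infty$. The problem separates into one maximization for each round.

Choosing $x_t=0$ yields at least $0$, which gives (1). Under proportional sharing the objective is concave, and its first-order condition at a symmetric profile is $\kappa\,\mathbb E_{t-1}\Pi_t=rX_t$. Under capped sharing, the objective has slope $r(\mathbb E_{t-1}\Pi_t-1)$ below $\sigma/n$ and slope $-r$ above it. So $\sigma/n$ is optimal when $\mathbb E_{t-1}\Pi_t\ge1$.

*Users' part.* In the same way, a user who holds $w$ tokens and pays $u\le w$ in round $t$ obtains

$$S_t\,\frac{u}{u+u_-}-u-rw ,$$

where $u_-$ is what the other users pay. In equilibrium $U_t>0$, since otherwise a tiny payment would buy the whole service.

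At a symmetric profile, the marginal value of a payment is $\frac{m-1}mS_t/U_t$. Hence $U_t=\min\{mw,\frac{m-1}mS_t\}$, which is known in round $t-1$. Unspent tokens cost $r$ each, so $u=w$. Varying $u$ and $w$ together gives $\frac{m-1}mS_t/U_t=1+r$, that is, $U_t=F_{t-1}$. By concavity, this choice is also a best response.

Finally, $Z_t=X_t+F_{t-1}$, so the no buyback condition is equivalent to (2). ∎

**Proof of Lemma 2.** Write (2) as $X_u-X_{u+1}+Y_u\le F_u$. Multiply by $\delta^{u-t+1}$, sum over $u\ge t$, and take $\mathbb E_{t-1}$. We have

$$\sum_{u\ge t}\delta^{u-t+1}(X_u-X_{u+1})=X_t-r\sum_{u\ge t}\delta^{u-t+1}X_u ,$$

$$\mathbb E_{t-1}\sum_{u\ge t}\delta^{u-t+1}Y_u=C_t+\mathbb E_{t-1}\sum_{u\ge t}\delta^{u-t+1}\Pi_u .$$

Therefore

$$X_t+C_t+\mathbb E_{t-1}\sum_{u\ge t}\delta^{u-t+1}(\Pi_u-rX_u)\le\Phi_t/r .$$

The expectation on the left is nonnegative by (1). ∎

### A.2 Proof of Theorem 5

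Consider an equilibrium that secures an environment with $F_t\le K$ and has prices in $[1,\beta]$. We first replace Lemmas 1 and 2 by cruder bounds.

*Solvency.* A user can sell her tokens instead of paying them. Hence $U_t\le P_tU_t\le S_t\le2F_{t-1}/\delta$.

In the market of round $s$, any player can sell everything, hold nothing afterwards, and sell pending installments as they arrive. Summed over the players, these options are worth at least $Z_s-U_s+Y_s+C_{s+1}$. Without buybacks, the players as a group never receive money. So their equilibrium payoffs from that market on sum to at most $\mathbb E_s\sum_{u>s}\delta^{u-s}S_u\le2K/\varepsilon$. Thus

$$Z_s-U_s+Y_s+C_{s+1}\le2K/\varepsilon .\tag{8}$$

On an event where the fees equal $b$ through round $T$, no buyback and (8) give

$$\sum_{s\le T}Y_s\le2bT/\delta+2K/\varepsilon .\tag{9}$$

*Participation.* Let $L$ be the least integer with $\delta^L\le1/(2\beta)$. Consider an $\mathcal H_{t-1}$-event on which no information arrives in rounds $t,\dots,t+L-1$. The prices and stakes of these rounds are then known in advance.

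For each such round $u$, let $e_u=P_{u-1}/\delta-P_u$ be the cost of carrying a token into it. We have $e_u\ge0$, as otherwise a user would profit from holding more. Also

$$\sum_{i<L}\delta^ie_{t+i}=P_{t-1}/\delta-\delta^{L-1}P_{t+L-1}\ge1/2 .$$

A validator can stake nothing in round $u$, so $\beta\,\mathbb E_{t-1}\Pi_u\ge e_uX_u\ge e_u\sigma/\beta$. Hence

$$\sum_{i<L}\mathbb E_{t-1}\Pi_{t+i}\ \ge\ h:=\sigma/(2\beta^2).\tag{10}$$

*Part 1.* Use the environment of Theorem 1 with blocks of length $L+N$, and choose $b\in(0,1)$ with $2b(L+N)/\delta<h$. Then $\Phi_t\ge q\delta^{L+N-1}K>q\delta^NK/(2\beta)$.

The rewards for the first $L$ rounds of a block are paid in full before its coin is tossed. By (10), each block pays out at least $h$ tokens. This contradicts (9) on a long run of tails. Let $q\to1$.

*Part 2.* Put $\zeta=\min\{1,h/(8L)\}$, $\gamma=\delta^L\zeta\rho$ and $b=\delta\zeta$. Suppose the mechanism secures $\mathcal E(K,\gamma\ln K)$.

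Use the construction of Theorem 3 with $\ell=0$, this value of $b$, and $\alpha_k=\zeta\varepsilon\delta^{-k}/K$. The resulting $M$ again satisfies $\varepsilon M>\rho\ln K$. The signal in round $t-1$ now appears with probability $2^{k-M-2}p_k$ when $\tau=t+L+k$.

As in Step 2 of that proof, forecasts are at least $3K/8$ without the signal, and at least $\delta^L\zeta\varepsilon M>\gamma\ln K$ with it. So all these environments are secured. By (8), $\sum_{t\le s}A(t,s)\le2K/\varepsilon$.

Given the signal, no information arrives in rounds $t,\dots,t+L-1$. With $\pi_u=\sum_{v=u}^{u+L+M}y^\circ_{u,v}$, inequality (10) yields

$$h\le\sum_{i<L}\Big(\pi_{t+i}+\frac{\zeta\varepsilon}K\sum_{k=0}^MA(t+i,\,t+L+k)\Big).$$

Sum over $t\le T$. For each fixed $i$, every pair of arguments of $A$ occurs at most once. By (9) and the bound on $A$,

$$hT\le L\,(2b/\delta+2\zeta)\,T+O(1)\le hT/2+O(1),$$

which is false for large $T$. ∎

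### A.3 Remaining parts of Theorem 6

Fix a mechanism with ratio $c$ and an integer $N\ge1$. Let $y^\circ$ be its installments on the constant sequence $1$, and put $\pi_t=\sum_{u=t}^{t+N}y^\circ_{t,u}$. By (2) and Lemma 2,

$$\sum_{t\le T}\pi_t\le T+N+1/r .\tag{11}$$

Let $F^{(s)}$ be the sequence that equals $1$ before round $s$ and $K$ from round $s$ on. On this sequence $\Phi_{s-k}=1+\delta^k\Delta$, and the installments paid before round $s$ are those of $y^\circ$.

*Part 3.* If the window is $N$, the sequence $F^{(t+N)}$ gives $\pi_t\ge\Pi_t\ge(1+\delta^N\Delta)/c$ for every $t$. By (11), $c\ge1+\delta^N\Delta$.

*Part 2.* Let $N$ attain the maximum in (6). We bound $Q_s=\varepsilon\sum_{u\ge s}\delta^{u-s}Y_u$, evaluated on $F^{(s)}$, from both sides.

For the lower bound, each round $t\ge s$ has $\Pi_t\ge K/c$. Each round $s-k$ with $1\le k\le N$ has received at most $\pi_{s-k}$ before round $s$. Hence

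$$Q_s\ge\frac Kc+\varepsilon\sum_{k=1}^N\delta^{-k}\Big(\frac{1+\delta^k\Delta}c-\pi_{s-k}\Big).$$

Average over $s$, using (11) and $\varepsilon\sum_{k=1}^N\delta^{-k}=\delta^{-N}-1$. This gives

$$\limsup_sQ_s\ \ge\ 1+\frac\Delta c(1+\varepsilon N)-\delta^{-N}\,\frac{c-1}c .\tag{12}$$

For the upper bound, we use the fact that the boom could end at any time. Take $i\ge s$ and $j\ge1$, and change the fees to $1$ from round $i+j$ on. The payouts in rounds $i,\dots,i+j-1$ do not change. On the new sequence, the ratio gives $X_i\ge\kappa(1-\delta^j)\Delta/(rc)$, and Lemma 2 gives $X_{i+j}\le1/r$. Summing (2),

$$\sum_{u=i}^{i+j-1}Y_u\le jK-\frac{\kappa(1-\delta^j)\Delta}{rc}+\frac1r .$$

Let $J=\lceil\sqrt{2c/\Delta}\,/\varepsilon\rceil$. Since $1-\delta^j\ge j\varepsilon\big(1-(j-1)\varepsilon/2\big)$, for $j\le J$ the right side is at most $jB+1/r$, where

$$B=K-\frac{\delta\kappa\Delta}c+\frac{\Delta(J-1)\varepsilon}{2c}.$$

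Cutting $j$ consecutive rounds into pieces of length at most $J$, we obtain for every $j\ge1$

$$\sum_{u=s}^{s+j-1}Y_u\le jB+\frac{j/J+1}r .$$

Multiply by $\varepsilon^2\delta^{j-1}$ and sum over $j\ge1$. The left side becomes $Q_s$, so

$$Q_s\le B+\frac1{rJ}+\delta\le K-\frac{\delta\kappa\Delta}c+\sqrt{2\Delta/c}+1 .\tag{13}$$

Combining (12) and (13) and multiplying by $c/\Delta$ gives

$$\varepsilon N+\delta\kappa-\sqrt{2c/\Delta}-c/\Delta\ \le\ (c-1)(1+\delta^{-N}/\Delta).$$

By the choice of $N$, we have $\varepsilon N+\delta\kappa=(c^*-1)(1+\delta^{-N}/\Delta)$. So if $c<c^*$, then $c^*-c\le\sqrt{2c^*/\Delta}+c^*/\Delta$, as claimed.

*Estimates for $c^*$.* Equation (7) and the bounds $\delta^{N+1}\Delta\le c^*-1\le\delta^N\Delta$ imply

$$\Big|\,c^*-\delta\kappa-\rho\ln\frac{\Delta}{c^*-1}\Big|\le\varepsilon .$$

If $c^*\ge2$, this gives $c^*\le1+\ln K$. So $c^*\le2+\ln K$ in all cases. For fixed $\delta$, it gives $(c^*-1)+\rho\ln(c^*-1)=\rho\ln\Delta+O(1)$, which yields the stated expansion. As $\delta\to1$, we have $\rho\to1$, and $c^*-1$ tends to the solution $a$ of $ae^a=\Delta e^{\kappa-1}$. ∎
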